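# How many outliers can the oracle property tolerate? Rank-based variable selection in double generalized linear models with sub-Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study variable selection in double generalized linear models when up to $m$ of the $n$ observations, covariates included, are replaced by arbitrary values. The clean model has sub-Gaussian covariates, smooth links, a bounded scale function and identifiable sparse coefficients. Its standardized errors are i.i.d., with a regular density that need have no moments. We construct a rank-based estimator whose leverage weights depend on the direction in which the score is tested. Under sparsity and minimum-signal conditions it selects exactly the $s_1$ active coefficients. If also $s_1^2\log^3 n=o(n)$ and $m^2\log(3s_1)=o(n)$, every contrast has the normal limit associated with Wilcoxon ranks on clean data and a known support. No estimator can weaken the condition on $m$, even in the Gaussian linear model. In that model, for $s_1^2\log^3n=o(n)$ and $m/n$ below a constant, the optimal error in the least favourable fixed contrast has order $n^{-1/2}+(m/n)\{\log(3+ns_1/m^2)\}^{1/2}$. The estimator solves a min–max problem for which we give no efficient algorithm.

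**KEYWORDS** Double generalized linear models; diverging number of parameters; adversarial contamination; high leverage point; rank-based; oracle property

## 1. Introduction

Large data sets usually contain many irrelevant covariates and some wrong records. A model fitted to such data has to discard the former without being misled by the latter. Generalized linear models [1] relate the mean of a response to covariates. Double generalized linear models (DGLMs) [2] add a second regression for the dispersion.

Penalties such as SCAD [3] and the adaptive Lasso [4] aim at the oracle property: the correct variables are selected, and their coefficients have the same limit law as if those variables had been known. Xu et al. [5] studied this property for DGLMs with a diverging number of parameters. Sharpnack and Kolar [6] obtained it for Gaussian heteroscedastic linear models with more covariates than observations.

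Nguelifack and Kemajou-Brown [7] introduced a weighted rank method for DGLMs with $s_n$ parameters. They state consistency of a local minimizer when $s_n^4/n\to0$, and the oracle property when $s_n^5/n\to0$. For linear models, Wang et al. [8] treat Wilcoxon regression in ultra-high dimension, and Tu et al. [9] prove asymptotic normality for general rank scores when $s_n^3\log^3n=o(n)$. These theorems concern samples drawn from the model. In [7], the effect of outliers is examined only numerically.

In fixed dimension, order $\sqrt n$ is the critical number of outliers for a limit law [10]. In high dimension, Avella-Medina and Ronchetti [11] show that a penalized robust quasi-likelihood estimator is stable near a generalized linear model. Gao [12] and Lugosi and Mendelson [13] obtain optimal Euclidean rates under contamination, for sparse linear regression and for means respectively. Such rates do not give the law of a contrast. Gaussian approximations under contamination are known for robust means computed one coordinate or one function at a time [14,15]. The oracle property asks for more, since a single vector must have the right law in every fixed direction. We know of no earlier result that determines how many outliers this allows.

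We answer this question for DGLMs with i.i.d. standardized errors and sub-Gaussian covariates, under the regularity and signal conditions of Section 3. Let $s_1$ be the number of active coefficients. Our estimator equals the linear term of the clean oracle estimator, up to a Euclidean error of order

$$\frac mn\sqrt{\log\Big(3+\frac{ns_1}{m^2}\Big)}+\frac{s_1\log^{3/2}n}{n}.$$

The oracle property therefore holds when $m^2\log(3s_1)=o(n)$ and $s_1^2\log^3n=o(n)$, and $\log s_n$ may grow as a power of $n$. We also prove that the first term, including its logarithm, is unavoidable. Thus the classical allowance of $o(\sqrt n)$ outliers fails for every estimator once $s_1\to\infty$.

Several ingredients are borrowed. Minimizing the largest directional score is the principle of regression depth [12,16], and truncating each direction separately follows [13]. Our preliminary step adapts Manski's criterion of independence between residuals and covariates [17]. The lower bound uses a perturbation along a hidden direction, as in Diakonikolas et al. [18]. Accuracy of one vector in each direction was studied for uncontaminated means in [19].

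Section 2 defines the estimator and Section 3 states the results. Section 4 concerns tuning, Section 5 gives two examples and Section 6 lists limitations. The proofs are in the Appendix.

## 2. Robust rank-based estimator and variable selection

### 2.1. Model and notation

The clean observations $(y_i,\mathbf x_i,\mathbf z_i)$, $i=1,\dots,n$, are i.i.d. and satisfy

$$y_i=\mu_i+\sqrt{\phi_iV(\mu_i)}\,e_i,\qquad g(\mu_i)=\mathbf x_i^{\mathrm T}\theta_0,\qquad h(\phi_i)=\mathbf z_i^{\mathrm T}\beta_0. \tag{1}$$

The links $g,h$ and the variance function $V$ are known. The error $e_i$ is independent of the covariates. Its distribution function $F$ and density $f$ are unknown and do not depend on $n$. If it has mean zero and variance one, (1) gives the usual mean and variance of a DGLM, but we do not assume this.

Put $\gamma=(\theta^{\mathrm T},\beta^{\mathrm T})^{\mathrm T}\in\mathbb R^{s_n}$. Let $S$ be the support of $\gamma_0$, and let $s_1=|S|\ge1$. Define

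$$\mu(u_1)=g^{-1}(u_1),\qquad \sigma(u_1,u_2)=\{h^{-1}(u_2)V(\mu(u_1))\}^{1/2}.$$

We write $\mu_\gamma,\sigma_\gamma$ for their values at $(\mathbf x^{\mathrm T}\theta,\mathbf z^{\mathrm T}\beta)$, adding a subscript $i$ for the $i$th observation. The Pearson residual is

$$e(\gamma)=\frac{y-\mu_\gamma}{\sigma_\gamma}=\frac{e-a_\gamma}{b_\gamma},\qquad a_\gamma=\frac{\mu_\gamma-\mu_{\gamma_0}}{\sigma_{\gamma_0}},\qquad b_\gamma=\frac{\sigma_\gamma}{\sigma_{\gamma_0}}.$$

An adversary, who may randomize, inspects the clean sample and replaces at most $m\ge1$ observations by arbitrary values. All estimators are computed from the resulting sample. We put $\epsilon=m/n$.

The Euclidean norm is $\|\cdot\|$, or $|\cdot|$ in $\mathbb R^2$, and $\|\cdot\|_0$ counts non-zero entries. Given a sparsity bound $k$ with $s_1\le k\le s_n$ and a constant $B$, let

$$\Theta=\{\gamma:\|\gamma\|\le B,\ \|\gamma\|_0\le k\},\qquad \mathcal V=\{v:\|v\|\le1,\ \|v\|_0\le2k\},$$

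$$d=k\log(3s_n/k),\qquad \ell=\log\max(n,s_n).$$

The choice $k=s_n$ imposes no sparsity. The quantities $\gamma_0$, $k$, $m$ and the law of the covariates may change with $n$.

### 2.2. Robust rank-based estimation

Let $\kappa(u,u')=(\operatorname{sgn}(u-u'),\operatorname{sgn}(|u|-|u'|))^{\mathrm T}$ and

$$r_i(\gamma)=\frac1{n-1}\sum_{j\ne i}\kappa\{e_i(\gamma),e_j(\gamma)\}.$$

The entries of $r_i$ are the centred Wilcoxon scores of the residual and of its absolute value. Let $G_\gamma=\sigma_\gamma^{-1}(\nabla_\gamma\mu_\gamma,\nabla_\gamma\sigma_\gamma)$, an $s_n\times2$ matrix. For $u\in\mathbb R^2$ let $\tau_t(u)=u\min(1,t/|u|)$. The weighted rank score in direction $v$ is

$$U_n(\gamma,v;t)=\frac1n\sum_{i=1}^n\tau_t(G_{i\gamma}^{\mathrm T}v)^{\mathrm T}r_i(\gamma). \tag{2}$$

An observation is downweighted only in the directions in which it has high leverage.

**Remark 2.1.** With unit weights, the rank dispersion used in [7] is homogeneous of degree one in the residuals, so inflating all the $\phi_i$ lowers it. We therefore work with scores. As in rank tests for scale [20], the dispersion is scored through the absolute residuals.

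The score (2) need not be monotone, so we first discard parameters whose residuals visibly depend on the covariates. With $\operatorname{Cov}_n$ the empirical covariance, let

$$I_n(\gamma)=\sup_{\bar\gamma\in\Theta,\,|u|\le n}\Big|\operatorname{Cov}_n\Big(1\{e_i(\gamma)\le u\},\ \tanh\frac{\mu_{i\gamma}+u\sigma_{i\gamma}-\mu_{i\bar\gamma}}{\sigma_{i\bar\gamma}}\Big)\Big|,$$

$$\Theta_n=\{\gamma\in\Theta:I_n(\gamma)\le4\epsilon+(k\ell/n)^{1/4}\}. \tag{3}$$

Fix a constant $K\ge1$. The *unpenalized estimator* $\check\gamma$ minimizes

$$Q_n(\gamma)=\sup_{v\in\mathcal V}U_n(\gamma,v;K)$$

over $\Theta_n$.

For selection, let $q_\lambda$ be the derivative of the SCAD penalty. We use only that $0\le q_\lambda\le\lambda$, that $q_\lambda=\lambda$ on $(0,\lambda]$, and that $q_\lambda=0$ on $[a_0\lambda,\infty)$ for a constant $a_0$. The derivative of the penalty in direction $v$ is

$$\Pi_\lambda(\gamma,v)=\sum_{\gamma_j\ne0}q_\lambda(|\gamma_j|)\operatorname{sgn}(\gamma_j)v_j+\lambda\sum_{\gamma_j=0}|v_j|.$$

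For $u\ge1$ put

$$t(u)=K\sqrt{\log(3+nu/m^2)},\qquad \rho(u)=\frac mn\sqrt{\log(3+nu/m^2)}. \tag{4}$$

The *penalized estimator* $\tilde\gamma$ minimizes

$$D_n(\gamma)=\sup_{v\in\mathcal V}\{U_n(\gamma,v;t(d))-\Pi_\lambda(\gamma,v)\} \tag{5}$$

over $\Theta_n$. Let $\widehat S$ be its support. The *final estimator* $\widehat\gamma$ minimizes

$$\sup\{U_n(\gamma,v;t(|\widehat S|)):\ \|v\|\le1,\ \operatorname{supp}v\subseteq\widehat S\} \tag{6}$$

over the points of $\Theta_n$ supported in $\widehat S$.

A minimizer always means any point whose criterion is within $1/n$ of the infimum. If $\Theta_n$ or $\widehat S$ is empty, the estimate is zero.

### 2.3. Quantities in the linear approximation

A dot denotes a derivative. Let

$$\varphi(u)=E\kappa(u,e)=\big(2F(u)-1,\ 2F(|u|)-2F(-|u|)-1\big)^{\mathrm T},\qquad M=E\{\dot\varphi(e)\,(1,e)\}.$$

With $G=G_{\gamma_0}$, define

$$\xi=(G-EG)\varphi(e),\qquad J=E\{(G-EG)M(G-EG)^{\mathrm T}\},\qquad \Gamma=E\xi\xi^{\mathrm T}.$$

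Let $\bar\xi$ be the average of $\xi$ over the **clean** sample. The sandwich matrix of the unweighted Wilcoxon equations on the true support is

$$\Sigma=J_{SS}^{-1}\Gamma_{SS}J_{SS}^{-\mathrm T}.$$

## 3. Consistency and asymptotic distribution

The assumptions below concern only the clean model. The constants $B$ and $B_1$ do not depend on $n$.

- **(A1)** $\|\gamma_0\|\le B-1$. The functions $\mu$ and $\sigma$ have continuous first and second derivatives bounded by $B_1$, and $B_1^{-1}\le\sigma\le B_1$.
- **(A2)** $E\exp[\{(\mathbf x^{\mathrm T},\mathbf z^{\mathrm T})v\}^2/B_1^2]\le2$ for every $v\in\mathcal V$.
- **(A3)** The density $f$ is absolutely continuous, $\int(1+|u|)|\dot f(u)|\,du<\infty$, and $M+M^{\mathrm T}$ is positive definite.
- **(A4)** $\operatorname{Var}(a_\gamma)+\operatorname{Var}(b_\gamma)\ge\|\gamma-\gamma_0\|^2/B_1$ whenever $\|\gamma\|\le B$ and $\|\gamma-\gamma_0\|_0\le2k$.

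**Remark 3.1.** Suppose the true linear predictors stay in a known compact rectangle, near which the links and $V$ are smooth and $\sigma>0$. Then (A1) is met by redefining $\mu$ and $\sigma$ away from that rectangle, which does not change the law of the data.

For symmetric errors $M=\operatorname{diag}(2\int f^2,4\int|u|f^2)$, so (A3) holds for the normal, Laplace and Cauchy laws.

Condition (A4) is quantitative identifiability. If $a_\gamma$ and $b_\gamma$ were both constant, then $\gamma$ with another error law would generate the same data. Coefficients of this kind, such as the intercept of a log-linear dispersion, are absorbed into $F$.

The first theorem allows a constant fraction of outliers, and their contribution does not grow with the dimension.

**Theorem 3.1.** *Assume (A1)–(A4) and $k\ell/n\to0$. There are $K_0,\epsilon_0>0$, depending only on $B$, $B_1$ and $f$, such that for fixed $K\ge K_0$, for $m\le\epsilon_0n$ and for every adversary,*

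$$\|\check\gamma-\gamma_0\|=O_p\Big(\sqrt{d/n}+k\ell/n+m/n\Big).$$

With $k=s_n$ the rate is $\sqrt{s_n/n}+m/n$ whenever $s_n\log^2n=O(n)$. The next theorem is the oracle property.

**Theorem 3.2.** *Under the conditions of Theorem 3.1, suppose that*

$$\sqrt{\frac{\log(3s_n)}n}+\rho(d)+\frac{k\ell\sqrt{\log n}}n=o(\lambda),\qquad \lambda=o\Big(\min_{j\in S}|\gamma_{0j}|\Big). \tag{7}$$

*Then the following hold for every adversary.*

(a) *With probability tending to one, $\operatorname{supp}\widehat\gamma=S$.*

(b) $\displaystyle\big\|\widehat\gamma_S-\gamma_{0S}-J_{SS}^{-1}\bar\xi_S\big\|=O_p\Big(\rho(s_1)+\frac{s_1\log^{3/2}n}{n}\Big).$

(c) *If $s_1^2\log^3n=o(n)$ and $m^2\log(3s_1)=o(n)$, then for deterministic matrices $A_n$ with a fixed number of rows and $A_nA_n^{\mathrm T}=I$,*

$$\sqrt n\,A_n\Sigma^{-1/2}(\widehat\gamma_S-\gamma_{0S})\xrightarrow{D}\mathcal N(0,I).$$

(d) *If $s_1\to\infty$, then (a) and (c) do not require knowledge of $m$. Under the growth conditions in (c), they remain true when $\lceil\sqrt n\rceil$ replaces $m$ in (3), (4) and (7).*

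*If $S$ is known and is used in place of $\widehat S$, then (b) and (c) hold without (7).*

For the converse, consider the Gaussian submodel

$$y=\mathbf x^{\mathrm T}\theta+e,\quad \mathbf x\sim\mathcal N(0,I_p),\quad e\sim\mathcal N(0,1),\quad \theta\in\mathcal C=\big[\tfrac12p^{-1/2},\tfrac32p^{-1/2}\big]^p. \tag{8}$$

Here $s_1=p$. The support, the dispersion and both distributions are known.

**Theorem 3.3.** *Consider (8) with $1\le p\le n$ and $1\le m\le n$.*

(a) *There is an absolute constant $c>0$ such that, for every estimator $\widehat\theta\in\mathbb R^p$, some $\theta\in\mathcal C$, some deterministic unit vector $v$ and some adversary give*

$$\Pr\big[|v^{\mathrm T}(\widehat\theta-\theta)|\ge c\{n^{-1/2}+\rho(p)\}\big]\ge c.$$

(b) *Suppose that $m^2\log(3p)/n$ does not tend to zero. Then there is no sequence of estimators and no $\varsigma>0$ for which*

$$\sqrt n\,v_n^{\mathrm T}(\widehat\theta-\theta_n)\xrightarrow{D}\mathcal N(0,\varsigma^2)$$

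*along all sequences of parameters $\theta_n\in\mathcal C$, unit vectors $v_n$ and adversaries.*

**Remark 3.2.** The logarithm is the cost of reporting one vector for all contrasts. For a unit vector $v$ named in advance, $y/\mathbf x^{\mathrm T}v$ has a Cauchy law in (8), with centre $v^{\mathrm T}\theta$ and scale at most 2. For $\epsilon\le1/4$, the sample median of these ratios has error $O_p(n^{-1/2}+\epsilon)$. Theorem 3.3 shows that a single vector cannot in general match all these medians.

## 4. Implementation

### 4.1. Algorithm

**Step 1.** Form the set $\Theta_n$ in (3).

**Step 2.** Minimize (5) over $\Theta_n$ and record the support $\widehat S$.

**Step 3.** Refit on $\widehat S$ by minimizing (6).

No starting value or sample splitting is used. The theorems apply to every minimizer in the sense of Section 2.2. The problems are nonconvex, and we do not claim that they can be solved in polynomial time.

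### 4.2. Choosing the tuning parameters

If $m\le\lceil\sqrt n\rceil$, then $\rho(d)=O(\sqrt{\log(3s_n)/n})$. In this range the outliers do not alter condition (7).

For example, let $k\asymp s_1\asymp n^{1/4}$ and $\log s_n\asymp n^{1/3}$. Then any $\lambda$ with $n^{-1/3}\ll\lambda\ll\min_{j\in S}|\gamma_{0j}|$ is admissible, and the oracle property tolerates $o(\sqrt{n/\log n})$ outliers.

### 4.3. Choice of weights

The following observation motivates (2) and is not used in the proofs. With one weight per observation, the linear term of an estimator is an average of influence vectors. If their covariance is at least $cI$, some data point has influence of norm at least $\sqrt{cs_1}$.

Inserting $m$ copies of that point shifts the mean of the linear term by at least $m\sqrt{cs_1}/n$ in one direction. This is negligible only when $m=o(\sqrt{n/s_1})$. Directional weights replace $s_1$ in this requirement by its logarithm.

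## 5. Applications

### 5.1. Log-linear mean and dispersion

Let both links be logarithmic, let $V$ be a power of the mean, and let the true linear predictors lie in a known compact rectangle. Redefine $\mu$ and $\sigma$ away from the rectangle so that the bounds in (A1) hold, $\dot\mu$ is bounded below, and $\sigma$ is nondecreasing in $u_2$. Suppose that $\mathbf x$ and $\mathbf z$ satisfy (A2), are centred, and have covariance matrices with eigenvalues bounded below. They may share coordinates.

Then (A4) holds. Indeed, a centred sub-Gaussian variable with variance bounded below exceeds some $c>0$, and falls below $-c$, each with probability at least $c$. Since $a_\gamma$ has the sign and order of magnitude of $\mathbf x^{\mathrm T}(\theta-\theta_0)$, we get $\operatorname{sd}(a_\gamma)\ge c\|\theta-\theta_0\|$.

The same argument at $(\theta_0,\beta)$, together with the Lipschitz property of $\sigma$, gives

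$$\operatorname{sd}(b_\gamma)\ge c\|\beta-\beta_0\|-C\|\theta-\theta_0\|.$$

These two bounds imply (A4).

### 5.2. The Gaussian model

To embed (8) in (1), take the identity link for the mean, $V\equiv1$, a logarithmic dispersion link, an independent random sign $\mathbf z$, and $\beta_0=0$. Take $B=3$ and $k=s_n=p+1$, and redefine $\sigma$ for $|u_2|>3$. Then

$$\operatorname{Var}(a_\gamma)=\|\theta-\theta_0\|^2,\qquad \operatorname{Var}(b_\gamma)=\sinh^2(\beta/2).$$

So (A1)–(A4) hold, and $\Sigma=(\pi/3)I_p$.

Suppose that $p^2\log^3n=o(n)$ and $m\le\epsilon_0n$. By Theorems 3.2 and 3.3, the optimal error in the least favourable fixed contrast has order $n^{-1/2}+\rho(p)$. A common centred normal limit for all unit contrasts is attainable if and only if $m^2\log(3p)=o(n)$.

## 6. Discussion

Under (A1)–(A4), the signal condition (7) and the stated growth conditions, the oracle property tolerates $o(\sqrt{n/\log(3s_1)})$ arbitrary outliers. This order cannot be improved for a class that contains the Gaussian model. Rank weights that depend on the direction attain it, and they leave the covariance of the unweighted Wilcoxon method unchanged.

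Our estimator differs from that of [7], and (A1)–(A4) include conditions not listed there. The assumption of i.i.d. standardized errors excludes most count models. The constant $K_0$ depends on the model constants. We do not claim that (7) or the condition $s_1^2\log^3n=o(n)$ is optimal. It remains open whether the same tolerance can be reached in polynomial time, and what replaces the logarithm when the clean covariates are heavy-tailed.

## Appendix. Preliminaries

Until the proof of Theorem 3.3, we assume (A1)–(A4) and $k\ell/n\to0$. The constants $c,C>0$ depend only on $B$, $B_1$ and $f$. A prime on a random variable denotes an independent copy.

Put $\delta=\gamma-\gamma_0$, and define $W$ by $W^{\mathrm T}\gamma=(\mathbf x^{\mathrm T}\theta,\mathbf z^{\mathrm T}\beta)^{\mathrm T}$. By (A1), $b_\gamma\in[B_1^{-2},B_1^2]$ and

$$\begin{aligned}
|a_\gamma|+|b_\gamma-1|&\le C|W^{\mathrm T}\delta|, & |(a_\gamma,b_\gamma-1)^{\mathrm T}-G^{\mathrm T}\delta|&\le C|W^{\mathrm T}\delta|^2,\\
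|G_\gamma^{\mathrm T}v|&\le C|W^{\mathrm T}v|, & |(G_\gamma-G)^{\mathrm T}v|&\le C|W^{\mathrm T}v|\,|W^{\mathrm T}\delta|.
\end{aligned}\tag{9}$$

Letting $\gamma\to\gamma_0$ along $v$ in (A4) gives $E|(G-EG)^{\mathrm T}v|^2\ge\|v\|^2/B_1$ for $\|v\|_0\le2k$.

The covariance of $\varphi(e)$ is nonsingular. Indeed, if $w^{\mathrm T}\varphi(e)=0$ almost surely, then $w^{\mathrm T}\dot\varphi=0$ almost everywhere on the open set $\{f>0\}$. Hence $w^{\mathrm T}M=0$, and so $w=0$.

Together with (A2) and (A3), these facts give a constant $c_0>0$ such that, for $2k$-sparse $v$ and $w$,

$$v^{\mathrm T}Jv\ge c_0\|v\|^2,\qquad |v^{\mathrm T}Jw|\le C\|v\|\|w\|,\qquad c\|v\|^2\le v^{\mathrm T}\Gamma v\le C\|v\|^2. \tag{10}$$

We use three standard inequalities, each at a level $L\ge1$.

- If i.i.d. centred variables satisfy $E|Y|^j\le j!\,\nu^2b^{j-2}$ for all $j\ge2$, their average is at most $C(\nu\sqrt{L/n}+bL/n)$ in absolute value, except with probability $2\exp(-L)$. This is Bernstein's inequality.
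- The same bound holds for a centred U-statistic of order two whose kernel is bounded by $b$ and has variance at most $\nu^2$ [21, Section 5].
- If that kernel is completely degenerate, the bound is $CbL/n$, except with probability $C\exp(-L)$ [22, Proposition 2.3].

**Lemma A.1.** *Let $a_1,a_2,u\in\mathbb R$, let $b_1,b_2\in[B_1^{-2},B_1^2]$, and put $\Delta_j=|a_j|+|b_j-1|$. Then*

$$|F(a_1+b_1u)-F(u)|\le C\Delta_1, \tag{11}$$

$$\Big|E\kappa\Big(\frac{u-a_1}{b_1},\frac{e-a_2}{b_2}\Big)-\varphi(u)\Big|\le C(\Delta_1+\Delta_2), \tag{12}$$

$$\Big|E\kappa\Big(\frac{e-a_1}{b_1},\frac{e'-a_2}{b_2}\Big)+M(a_1-a_2,\,b_1-b_2)^{\mathrm T}\Big|\le C(\Delta_1+\Delta_2)^2. \tag{13}$$

*Proof.* Since $f(u)\le\int_{|w|\ge|u|}|\dot f(w)|\,dw$, (A3) shows that $(1+|u|)f(u)$ is bounded. Hence so is $\dot\varphi(u)(1,u)$. This gives (11), and also $|\varphi((u-a_1)/b_1)-\varphi(u)|\le C\Delta_1$.

The entries of $E\kappa(w,(e-a_2)/b_2)$ are

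$$2F(a_2+b_2w)-1\qquad\text{and}\qquad 2F(a_2+b_2|w|)-2F(a_2-b_2|w|)-1.$$

By (11) this vector is within $C\Delta_2$ of $\varphi(w)$, uniformly in $w$. This proves (12).

Let $f_j(w)=b_jf(a_j+b_jw)$ be the density of $(e-a_j)/b_j$. Then

$$\int|f_j-f|\le|a_j|\int|\dot f|+|\log b_j|\int|f(u)+u\dot f(u)|\,du\le C\Delta_j.$$

Put $\chi(a,b)=E\varphi((e-a)/b)$. As $\kappa$ is antisymmetric, the expectation in (13) equals

$$\chi(a_1,b_1)-\chi(a_2,b_2)+\iint\kappa(w,w')(f_1-f)(w)(f_2-f)(w')\,dw\,dw'.$$

The integral over $w'$ is $O(\Delta_2)$ uniformly in $w$, so the double integral is $O(\Delta_1\Delta_2)$.

Finally, the Jacobian of $\chi$ at $(a_1,b_1)$ is

$$-b_1^{-1}\int\dot\varphi(w)(1,w)f_1(w)\,dw=-M+O(\Delta_1).$$

Integrating from $(0,1)$, where $\chi$ vanishes, gives (13). ∎

**Nets.** For each support, take an $n^{-3}$-net of the corresponding ball in $\Theta$ or $\mathcal V$. Take also an $n^{-3}$-net of $[-n,n]$. The resulting nets have at most $\exp(Ck\ell)$ points. A dagger denotes an approximating net point from the same ball or interval.

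By (A2), with probability tending to one, all entries of the clean covariates are at most $C\sqrt\ell$ in absolute value. We work on this event. The derivative of $\operatorname{arsinh}e(\gamma)$ with respect to the linear predictors is bounded. So, for large $n$,

$$|\operatorname{arsinh}e_i(\gamma)-\operatorname{arsinh}e_i(\gamma^\dagger)|\le1/n,\qquad |G_{i\gamma}^{\mathrm T}v-G_{i\gamma^\dagger}^{\mathrm T}v^\dagger|\le1/n. \tag{14}$$

Given the covariates, $\operatorname{arsinh}e(\gamma)$ has density at most $C(1+|a_\gamma|)$. Its unconditional density is therefore at most $C$, uniformly over $\Theta$.

**Lemma A.2.** *Let $t=t_n\ge1$ be deterministic. With probability tending to one, for all $\gamma\in\Theta$, all $v\in\mathcal V$ and all replacements of at most $m$ observations,*

$$|U_n(\gamma,v;t)-v^{\mathrm T}(\bar\xi-J\delta)|\le C_1\{\exp(-c_1t^2)+\|\delta\|\}\|\delta\|+\Omega. \tag{15}$$

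*Here $c_1,C_1$ depend only on $B,B_1,f$. The variable $\Omega$ is a function of the clean sample, and*

$$\Omega=O_p\big(\epsilon t+\exp(-c_1t^2)\sqrt{d/n}+tk\ell/n\big). \tag{16}$$

*Moreover, $\sup_{v\in\mathcal V}|v^{\mathrm T}\bar\xi|=O_p(\sqrt{d/n})$.*

*Proof.* The score is a U-statistic with kernel

$$H=\tau_t(G_\gamma^{\mathrm T}v)^{\mathrm T}\kappa\{e(\gamma),e'(\gamma)\},\qquad |H|\le\sqrt2\,t.$$

The adversary alters at most $2m(n-1)$ ordered pairs, which changes $U_n$ by at most $6\epsilon t$. It remains to treat the clean sample. We use Hoeffding's decomposition.

*The mean.* By (9) and (13), the expectation of $\kappa\{e(\gamma),e'(\gamma)\}$ given both sets of covariates is

$$-M(G-G')^{\mathrm T}\delta+O(|W^{\mathrm T}\delta|^2+|W'^{\mathrm T}\delta|^2).$$

The map $\tau_t$ is the projection onto a disc, so it is 1-Lipschitz. Thus

$$|\tau_t(G_\gamma^{\mathrm T}v)-G^{\mathrm T}v|\le C|W^{\mathrm T}v||W^{\mathrm T}\delta|+|G^{\mathrm T}v|\,1\{|G^{\mathrm T}v|>t\}.$$

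Hölder's inequality and (A2) give

$$|EH+v^{\mathrm T}J\delta|\le C\{\exp(-ct^2)+\|\delta\|\}\|\delta\|.$$

*The linear and degenerate parts.* The linear part is the centred sample average of

$$H^{(1)}_{\gamma,v}=E\big[\{\tau_t(G_\gamma^{\mathrm T}v)-\tau_t(G_\gamma'^{\mathrm T}v)\}^{\mathrm T}\kappa\{e(\gamma),e'(\gamma)\}\,\big|\,y,\mathbf x,\mathbf z\big].$$

By (9) and (12), the difference $H^{(1)}_{\gamma,v}-H^{(1)}_{\gamma_0,v}$ has $L_2$ norm at most $C\|\delta\|$. It is also bounded by $Ct$.

Apply Bernstein's inequality with $L$ a large multiple of $k\ell$. With probability tending to one, the centred average of this difference is bounded at all net points by

$$C\|\delta\|\sqrt{k\ell/n}+Ctk\ell/n\le C\|\delta\|^2+Ctk\ell/n.$$

With the same $L$, the degenerate part is at most $Ctk\ell/n$ at all net points.

*The effect of the weights at $\gamma_0$.* Put $\bar\tau(u)=u-\tau_t(u)$. The average of $H^{(1)}_{\gamma_0,v}$ is $v^{\mathrm T}\bar\xi-Y(v)$, where

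$$Y(v)=\frac1n\sum_{i=1}^n\{\bar\tau(G_i^{\mathrm T}v)-E\bar\tau(G^{\mathrm T}v)\}^{\mathrm T}\varphi(e_i).$$

Let $v,w$ lie in the unit ball on a common set of at most $2k$ coordinates. Then

$$|\bar\tau(G^{\mathrm T}v)-\bar\tau(G^{\mathrm T}w)|\le|G^{\mathrm T}(v-w)|\,1\{\max(|G^{\mathrm T}v|,|G^{\mathrm T}w|)>t\}.$$

By the Cauchy–Schwarz inequality and (A2), Bernstein's inequality applies to $Y(v)-Y(w)$ with

$$\nu=C\exp(-ct^2)\|v-w\|,\qquad b=C\|v-w\|.$$

On each support, chain from $Y(0)=0$ through $2^{-j}$-nets, $j\ge1$. Over all supports there are at most $\exp(Cjd)$ links at level $j$, each of length at most $3\cdot2^{-j}$. Use $L=Ajd$ for these links. The total failure probability is at most $2\sum_j\exp\{-(A-C)jd\}$, which is arbitrarily small for large $A$. Summing over the levels yields

$$\sup_{v\in\mathcal V}|Y(v)|=O_p\big(\exp(-ct^2)\sqrt{d/n}+d/n\big).$$

Note that $d\le Ck\ell$. The same argument with $\bar\tau$ replaced by the identity proves the last assertion of the lemma. We have now proved (15) at the net points.

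*Leaving the net.* By (14), passing from $\gamma^\dagger$ to $\gamma$ can change $\kappa$ only for pairs with

$$\big|\,|\operatorname{arsinh}e_i(\gamma^\dagger)|-|\operatorname{arsinh}e_j(\gamma^\dagger)|\,\big|\le2/n.$$

A given pair has this property with probability at most $C/n$. By Bernstein's inequality for U-statistics, the proportion of such pairs is at most $Ck\ell/n$ at every net point, with probability tending to one.

Hence $U_n$ changes by at most $Ctk\ell/n$ between $(\gamma^\dagger,v^\dagger)$ and $(\gamma,v)$. The other terms in (15) change by $O(1/n)$. ∎

**Lemma A.3.** *For each $r>0$ there is $\epsilon_r>0$ such that, if $\epsilon\le\epsilon_r$, then with probability tending to one and for all replacements,*

$$\{\gamma\in\Theta:\|\delta\|\le(k\ell/n)^{1/3}\}\subseteq\Theta_n\subseteq\{\gamma:\|\delta\|\le r\}.$$

*Proof.* Write the empirical covariance as an average, over all $n^2$ pairs, of half the product of the two differences. Each term lies in $[-1,1]$, and at most $2mn$ terms are altered. So the adversary changes $I_n$ by at most $4\epsilon$.

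On the clean sample, Hoeffding's inequality shows that the empirical and population covariances differ by at most $C\sqrt{k\ell/n}$ at all net points $(\gamma^\dagger,\bar\gamma^\dagger,u^\dagger)$, with probability tending to one.

Off the net, the argument of $\tanh$ changes by at most $Cn^{-2}\sqrt{k\ell}$. The indicator changes only if $|\operatorname{arsinh}e_i(\gamma^\dagger)-\operatorname{arsinh}u^\dagger|\le2/n$. By the density bound and Hoeffding's inequality, the proportion of such $i$ is at most $C\sqrt{k\ell/n}$. The deviation bound therefore holds uniformly.

In the population covariance the indicator may be replaced by $F(a_\gamma+b_\gamma u)$. By (11), this covariance is at most $C\|\delta\|$ in absolute value. This proves the first inclusion.

For the second inclusion, take $\bar\gamma=\gamma_0$ and average the population covariance over a standard normal $u$. The range $|u|>n$ contributes $o(1)$. The average equals $\frac12E\Lambda(a_\gamma,b_\gamma,a'_\gamma,b'_\gamma)$, where

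$$\Lambda(a,b,a',b')=E_u\big[\{F(a+bu)-F(a'+b'u)\}\{\tanh(a+bu)-\tanh(a'+b'u)\}\big].$$

The function $\Lambda$ is continuous and nonnegative. If it vanishes, then $(e-a)/b$ and $(e-a')/b'$ have the same law. Comparing two distinct quantiles then gives $(a,b)=(a',b')$.

Suppose $\|\delta\|\ge r$. By (A4),

$$E|(a_\gamma,b_\gamma)-(a'_\gamma,b'_\gamma)|^2\ge2r^2/B_1.$$

The fourth moments of $a_\gamma$ and $b_\gamma$ are bounded. The Paley–Zygmund and Markov inequalities therefore place $(a_\gamma,b_\gamma,a'_\gamma,b'_\gamma)$, with probability bounded below, in a fixed compact set on which $\Lambda>0$. This set and this probability depend only on $r$, $B$ and $B_1$.

Thus $\frac12E\Lambda\ge c_r>0$, and $I_n(\gamma)\ge c_r-4\epsilon-o(1)$ uniformly in such $\gamma$. Take $\epsilon_r=c_r/16$. ∎

**Proof of Theorem 3.1.** Choose $K_0\ge1$ and $r>0$ so that

$$c_1K_0^2\ge1,\qquad C_1\{\exp(-c_1K_0^2)+4r\}\le c_0/2, \tag{17}$$

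and put $\epsilon_0=\epsilon_r$. Work on the events of Lemmas A.2 and A.3, with $t=K$. Let $Z_n=\Omega+\sup_{v\in\mathcal V}|v^{\mathrm T}\bar\xi|$.

Then $\gamma_0\in\Theta_n$ and $Q_n(\gamma_0)\le Z_n$. For any other $\gamma\in\Theta_n$, the direction $v=-\delta/\|\delta\|$ lies in $\mathcal V$. By (10), (15) and (17),

$$Q_n(\gamma)\ge c_0\|\delta\|/2-Z_n.$$

Hence $\|\check\gamma-\gamma_0\|\le2(2Z_n+1/n)/c_0$, which has the stated order. ∎

**Proof of Theorem 3.2.** Define $\gamma^\circ=\gamma_0+\delta^\circ$, where $\delta^\circ_S=J_{SS}^{-1}\bar\xi_S$ and $\delta^\circ$ vanishes off $S$. Put $\zeta=\bar\xi-J\delta^\circ$, so that $\zeta_S=0$.

By (10), each coordinate of $\delta^\circ$ or $\zeta$ has the form $v^{\mathrm T}\bar\xi$, with $v$ deterministic, $\|v\|\le C$ and $\|v\|_0\le s_1+1$. These coordinates are averages of centred sub-Gaussian variables. Therefore

$$\|\delta^\circ\|=O_p(\sqrt{s_1/n}),\qquad \|\delta^\circ\|_\infty+\|\zeta\|_\infty=O_p\big(\sqrt{\log(3s_n)/n}\big)=o_p(\lambda).$$

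By Lemma A.3, $\gamma^\circ\in\Theta_n$ with probability tending to one. The inequalities below hold on events of probability tending to one.

For $\gamma\in\Theta_n$ write $w=\gamma-\gamma^\circ$, so that $\|w\|\le2r$. Insert $\|\delta\|\le\|w\|+\|\delta^\circ\|$ and $\|\delta\|^2\le4r\|w\|+2\|\delta^\circ\|^2$ in (15). For $t\ge K_0$, (17) then gives

$$|U_n(\gamma,v;t)-v^{\mathrm T}(\zeta-Jw)|\le c_0\|w\|/2+\Omega^\circ,\qquad \gamma\in\Theta_n,\ v\in\mathcal V. \tag{18}$$

Here $\Omega^\circ$ again has the order (16), because $s_1\le d$. We may assume $\Omega^\circ\ge1/n$.

For $1\le u\le n$, (4) and (17) imply

$$\exp\{-c_1t(u)^2\}\le(3+nu/m^2)^{-1}\le m/\sqrt{nu},\qquad t(u)=O(\sqrt{\log n}). \tag{19}$$

*Selection.* Take $t=t(d)$. By (19) and (7),

$$\Omega^\circ=O_p\big(\rho(d)+k\ell\sqrt{\log n}/n\big)=o_p(\lambda).$$

Write $\gamma_{\min}=\min_{j\in S}|\gamma_{0j}|$. The active coordinates of $\gamma^\circ$ exceed $a_0\lambda$ in absolute value. Hence

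$$\Pi_\lambda(\gamma^\circ,v)=\lambda\sum_{j\notin S}|v_j|\ge v^{\mathrm T}\zeta.$$

It follows that $D_n(\gamma^\circ)\le\Omega^\circ$ and $D_n(\tilde\gamma)\le2\Omega^\circ$.

Let $w=\tilde\gamma-\gamma^\circ$, and suppose $w\ne0$. As in the analysis of stationary points of nonconvex penalties [23], we test the direction $-w/\|w\|$. By (10) and (18),

$$\|w\|D_n(\tilde\gamma)\ge\tfrac12c_0\|w\|^2-\Omega^\circ\|w\|-\{w^{\mathrm T}\zeta+\Pi_\lambda(\tilde\gamma,-w)\}.$$

We bound the contribution of coordinate $j$ to the expression in braces.

- If $j\notin S$ and $|\tilde\gamma_j|\le\lambda$, it is at most $(|\zeta_j|-\lambda)|w_j|\le0$.
- If $j\notin S$ and $|\tilde\gamma_j|>\lambda$, it is at most $|\zeta_j||w_j|\le\|\zeta\|_\infty w_j^2/\lambda$.
- If $j\in S$ and $|\tilde\gamma_j|\ge a_0\lambda$, it is zero.
- If $j\in S$ and $|\tilde\gamma_j|<a_0\lambda$, then $|w_j|\ge\gamma_{\min}/2$, and it is at most $\lambda|w_j|\le2\lambda w_j^2/\gamma_{\min}$.

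The sum is at most $o_p(1)\|w\|^2$. Consequently $\|w\|\le C\Omega^\circ=o_p(\lambda)$, and so $S\subseteq\widehat S$.

Suppose now that $\tilde\gamma_j\ne0$ for some $j\notin S$. Then $|\tilde\gamma_j|\le\lambda$. Take $v$ to be the $j$th coordinate vector multiplied by $-\operatorname{sgn}(\tilde\gamma_j)$. This gives

$$D_n(\tilde\gamma)\ge\lambda-\|\zeta\|_\infty-C\|w\|-\Omega^\circ\ge\lambda/2,$$

which contradicts $D_n(\tilde\gamma)\le2\Omega^\circ$. Hence $\widehat S=S$.

*Refitting.* Apply Lemma A.2 to the submodel that contains only the coordinates in $S$, with the deterministic level $t(s_1)$. In that submodel $k$, $d$ and $\ell$ become $s_1$, $s_1\log3$ and $\log n$. So (18) holds for $\gamma$ and $v$ supported in $S$, with $v^{\mathrm T}\zeta=0$ and with $\Omega^\circ$ replaced by

$$\Omega_S=O_p\Big(\epsilon\,t(s_1)+\exp\{-c_1t(s_1)^2\}\sqrt{s_1/n}+t(s_1)\frac{s_1\log n}n\Big). \tag{20}$$

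By (19), $\Omega_S=O_p(\rho(s_1)+s_1\log^{3/2}n/n)$.

The criterion (6) is at most $\Omega_S$ at $\gamma^\circ$. At any feasible $\gamma$ it is at least $c_0\|\gamma-\gamma^\circ\|/2-\Omega_S$. Thus

$$\|\widehat\gamma-\gamma^\circ\|\le C(\Omega_S+1/n),$$

which proves (b). This part of the argument does not use (7), so it also covers the case of known $S$. Under (7) the bound is $o_p(\lambda)$. No active coordinate of $\widehat\gamma$ then vanishes, which proves (a).

*The limit law.* Put $\alpha=m^2/n$. Under the conditions in (c),

$$n\rho(s_1)^2\le\alpha\log s_1+\alpha\log(3+1/\alpha)\to0.$$

The remainder in (b) is therefore $o_p(n^{-1/2})$. By (10), the eigenvalues of $\Sigma$ are bounded away from zero and infinity. The vector $A_n\Sigma^{-1/2}J_{SS}^{-1}\xi_S$ has mean zero, identity covariance and, by (A2), bounded fourth moment. Lyapunov's theorem proves (c).

For (d), $\lceil\sqrt n\rceil$ is eventually a valid bound on the number of replacements, so the proof of (a) applies. In (20), the factor $\epsilon$ comes only from counting altered pairs, so it may still be taken as $m/n$.

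Now $t(s_1)^2=O(\log(3s_1))$ and $\exp\{-c_1t(s_1)^2\}\le4/s_1$. Hence

$$\sqrt n\,\Omega_S=O_p\Big(\sqrt{m^2\log(3s_1)/n}+s_1^{-1/2}+s_1\log^{3/2}n/\sqrt n\Big)=o_p(1),$$

and the limit law follows as before. ∎

**Proof of Theorem 3.3.** In this proof constants are absolute, and $\delta$ is a positive number. Let $\theta^*=p^{-1/2}(1,\dots,1)^{\mathrm T}$ and $\mathcal H=\{\pm p^{-1/2}\}^p$. For $v\in\mathcal H$ and $\delta\le1/2$, the point $\theta_v=\theta^*+\delta v$ lies in $\mathcal C$.

Write $P_0$ and $P_v$ for the laws of one observation under $\theta^*$ and $\theta_v$. Write $E_0$ for expectation when the sample has law $P_0^n$. Put $T=\widehat\theta-\theta^*$.

*Step 1: what the adversary can imitate.* Suppose a law $R$ is within total variation distance $\epsilon/100$ of $P_v$. The adversary couples each observation maximally with a draw from $R$, and makes the replacements if at most $m$ are needed.

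The number needed is binomial with mean at most $m/100$. So the law of the observed sample is within distance $1/100$ of $R^n$, by Markov's inequality. If $m\to\infty$, it is within distance $o(1)$, by Chebyshev's inequality.

The distance between $P_v$ and $P_0$ is at most $\delta$. Taking $R=P_0$ and $\delta=\epsilon/100$ gives the usual two-point lower bound of order $\epsilon$, as in [24].

Taking $\delta=n^{-1/2}/2$, with no contamination, gives a two-point lower bound of order $n^{-1/2}$. Indeed, the Kullback–Leibler divergence between the two samples is then $1/8$.

For (a), it remains to prove a bound of order $\rho(p)$ when $np/m^2>64$.

*Step 2: hiding a larger shift.* Put $\alpha=(m^2/(np))^{1/3}<1/4$. Let $N$ be standard normal, and define $t>1$ by $\Pr(|N|>t)=\alpha$. Then

$$t\asymp\sqrt{\log(3+np/m^2)},\qquad t^2\alpha\le1,\qquad \epsilon\alpha^{-3/2}=\sqrt{p/n}\le1.$$

Set $\delta=\eta\epsilon t$, where $\eta\le1/200$ is a small constant. Then $\delta\asymp\rho(p)$, $\delta\le\eta$ and $\delta^2\le\eta\epsilon$.

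Let $[u]_t$ denote $u$ clipped to $[-t,t]$, and define

$$\psi(u)=[u]_t-A\operatorname{sgn}(u)1\{|u|>t\},\qquad A=\frac{E(N[N]_t)}{E(|N|1\{|N|>t\})}\le\frac1{t\alpha}.$$

The function $\psi$ is odd and satisfies

$$E\{N\psi(N)\}=0,\quad E|\psi(N)-N|\le\frac2t,\quad |\psi|\le\frac1{t\alpha},\quad E\psi(N)^2\le\frac2{t^2\alpha}. \tag{21}$$

Under $P_0$, the variables $u=\mathbf x^{\mathrm T}v$ and $w=y-\mathbf x^{\mathrm T}\theta^*$ are independent standard normals. Let

$$\Xi_v=\delta\,\psi(u)[w]_t,\qquad dR_v=(1+\Xi_v)\,dP_0.$$

Since $E_0\Xi_v=0$ and $|\Xi_v|\le\delta/\alpha\le\eta$, the measure $R_v$ is a probability law.

Taylor's formula for the normal density gives $E_0|dP_v/dP_0-1-\delta uw|\le\delta^2$. By (21), $E_0|uw-\psi(u)[w]_t|\le3/t$. The total variation distance between $P_v$ and $R_v$ is thus at most

$$\tfrac12(\delta^2+3\delta/t)\le2\eta\epsilon\le\epsilon/100.$$

So Step 1 applies with $R=R_v$.

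*Step 3: the sample reveals little about the first two moments of $v$.* Let $v,v'$ be independent and uniform on $\mathcal H$, and put $\varrho=v^{\mathrm T}v'$. By (21), the Hermite expansion of $\psi$ contains only odd degrees $j\ge3$. Mehler's formula then shows that $\chi(\varrho)=E_0\Xi_v\Xi_{v'}$ is an odd function of $\varrho$, and

$$n|\chi(\varrho)|\le nE_0\Xi_v^2\,|\varrho|^3\le\omega p|\varrho|^3,\qquad \omega=2\eta^2\alpha^2.$$

Let $L_v=dR_v^n/dP_0^n$, so that $E_0L_vL_{v'}=\{1+\chi(\varrho)\}^n$. Put $Z=\sqrt p\,\varrho$ and $X=\omega|Z|^3/\sqrt p$. Then $X\le Z^2/16$.

By the binomial theorem, the even part of $\{1+\chi(\varrho)\}^n$ lies between $1$ and $1+X^2\exp X$. Its odd part is at most $X\exp X$ in absolute value.

The variable $Z$ is a normalized sum of random signs. It is symmetric, $EZ^2=1$, and $E\{|Z|^j\exp(Z^2/16)\}\le C$ for $j\le8$. Writing $E_v$ for the average over $\mathcal H$, we obtain

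$$\begin{aligned}
E_0(E_vL_v-1)^2&=E\big[\{1+\chi(\varrho)\}^n-1\big]\le C\omega^2,\\
E_0\|E_v(vL_v)\|^2&=E\big[\varrho\{1+\chi(\varrho)\}^n\big]\le C\omega/p,\\
E_0\|E_v\{(vv^{\mathrm T}-I/p)L_v\}\|_{\mathrm F}^2&=E\big[(\varrho^2-1/p)(\{1+\chi(\varrho)\}^n-1)\big]\le C\omega^2/p^2.
\end{aligned}$$

Let $\mathbb Q$ be the joint law under which $v$ is uniform on $\mathcal H$ and the sample has law $R_v^n$. By the first bound, the marginal law of the sample is within distance $C\omega$ of $P_0^n$.

Let $T_*$ be any statistic with $\|T_*\|\le b\sqrt p$. For small $\eta$, the other two bounds and the Cauchy–Schwarz inequality give

$$|E_{\mathbb Q}v^{\mathrm T}T_*|\le Cb\sqrt\omega,\qquad E_{\mathbb Q}(v^{\mathrm T}T_*)^2\le b^2(1+C\omega)\le2b^2. \tag{22}$$

We also use the Paley–Zygmund bound for random signs. For fixed $T$ and uniform $v\in\mathcal H$,

$$\Pr\big(|v^{\mathrm T}T|\ge\|T\|/\sqrt{2p}\big)\ge1/12. \tag{23}$$

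*Step 4: proof of (a).* Let $\mathcal E=\{\|T\|\le\delta\sqrt p/10\}$.

If $P_0^n(\mathcal E)\le1/2$, then (23) yields some $v\in\mathcal H$ with $P_0^n(|v^{\mathrm T}T|\ge\delta/15)\ge1/24$. This proves the claim at $\theta^*$, with no contamination.

Otherwise $\mathbb Q(\mathcal E)\ge0.4$ for small $\eta$. Apply (22) to $T_*=T1_{\mathcal E}$. Markov's inequality gives

$$\mathbb Q\big(\mathcal E,\ |v^{\mathrm T}T|\ge\delta/2\big)\le0.08.$$

Since $v^{\mathrm T}(\widehat\theta-\theta_v)=v^{\mathrm T}T-\delta$, some $v$ satisfies

$$R_v^n\big\{|v^{\mathrm T}(\widehat\theta-\theta_v)|\ge\delta/2\big\}\ge0.32.$$

By Step 1, an adversary achieves this event at $\theta_v$ with probability at least $0.31$. This proves (a).

*Step 5: proof of (b).* Suppose such estimators exist. The adversary may use fewer than $m$ replacements. So, after passing to a subsequence and reducing $m$, we may assume that $m^2\log(3p)/n$ has a positive finite limit. Then $m\to\infty$, because $p\le n$. Passing to a further subsequence, either $p$ is constant or $p\to\infty$.

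If $p$ is constant, use Step 1 with $R=P_0$ and $\delta=\epsilon/100$. Then $\sqrt n\delta\to\Delta>0$. Under $P_0^n$, the statistic $\sqrt n\,v^{\mathrm T}T$ would converge both to $\mathcal N(0,\varsigma^2)$ and to $\mathcal N(\Delta,\varsigma^2)$, which is impossible.

If $p\to\infty$, use Step 2. Now $\omega\to0$ and $t^2\asymp\log p$. Along a subsequence, $\sqrt n\delta\to\Delta\in(0,\infty)$.

Convergence along all sequences implies convergence uniformly over $v\in\mathcal H$. Hence $Y_n=\sqrt n\,v^{\mathrm T}T$ converges to $\mathcal N(0,\varsigma^2)$ when $v$ is uniform and independent of a sample from $P_0^n$. By Step 1, it converges to $\mathcal N(\Delta,\varsigma^2)$ under $\mathbb Q$.

The first limit and (23) show that $\sqrt{n/p}\,\|T\|$ is tight under $P_0^n$. It is therefore tight under $\mathbb Q$.

Fix $b>0$ and let $\mathcal E_b=\{\sqrt{n/p}\,\|T\|\le b\}$. By (22),

$$E_{\mathbb Q}(Y_n1_{\mathcal E_b})\to0,\qquad E_{\mathbb Q}(Y_n^21_{\mathcal E_b})\le2b^2.$$

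Take a subsequential limit $(Y,I_b)$ of $(Y_n,1_{\mathcal E_b})$ under $\mathbb Q$. Uniform integrability gives $E(YI_b)=0$. Therefore

$$\Delta=E\{Y(1-I_b)\}\le(\Delta^2+\varsigma^2)^{1/2}\Pr(I_b=0)^{1/2}.$$

By tightness, the right side tends to zero as $b\to\infty$. This contradicts $\Delta>0$. ∎
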